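\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\IIR}{\Delta_{\mathrm{IIR}}}
\newcommand{\FR}{\Delta_{\mathrm{FR}}}

\begin{document}

\title{The Age of Long Updates over an Erasure Channel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the age of information (AoI) of $k$-symbol updates sent with an ideal erasure code over a memoryless channel with fixed erasure probability $0<\delta<1$. Yates, Najm, Soljanin and Zhong found that, for one monitor and $k\to\infty$, fixed redundancy (FR) with a tuned packet length and no feedback attains the same first-order age, $1.5k/(1-\delta)$, as infinite incremental redundancy (IIR) with feedback. We give a short proof of this result, including their explicit upper bound for large $k$. One age identity covers both systems. It puts the FR age in a form that is bounded by dropping a minimum, and one use of Markov's inequality completes the upper bound. The resulting bound is slightly smaller than the original. We also supply the matching first-order lower bound.
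\end{abstract}

\section{Introduction}
Age of information measures how stale a monitor's knowledge of a source is \cite{KYG}. When updates cross an erasure channel, a longer codeword is more likely to be decoded, but it also postpones the next update \cite{YNSZ,PTC,NYS,NTN}. Yates, Najm, Soljanin and Zhong \cite{YNSZ} showed that, for long updates, a good choice of length makes up for the absence of feedback. This note gives a simpler proof of their result.

We use the model of \cite{YNSZ}. Each channel use takes one unit of time, and symbols are erased independently with probability $\delta\in(0,1)$. An update has $k$ information symbols and is decoded as soon as $k$ of its coded symbols have arrived. The number $X$ of channel uses that this requires is a sum of $k$ iid geometric variables. Thus $X\ge k$, and its mean and variance are
\begin{equation}\label{moments}
\mu=\frac{k}{1-\delta},\qquad \sigma^2=\frac{k\delta}{(1-\delta)^2}.
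\end{equation}
An update is timestamped when its transmission starts. The age $\Delta(t)$ is the time elapsed since the timestamp of the newest decoded update, and the AoI is
\begin{equation}\label{aoi}
\Delta=\lim_{T\to\infty}\frac1T\int_0^T\Delta(t)\,dt.
\end{equation}

Two strategies are compared. With \emph{infinite incremental redundancy} (IIR), instantaneous feedback lets the source start a fresh update at the moment the current one is decoded. With \emph{fixed redundancy} (FR), there is no feedback. Every update is given exactly $n\ge k$ channel uses and is lost if $X>n$. The main result of \cite{YNSZ} is an explicit upper bound, for fixed $\delta$ and large $k$, on the FR age with optimized $n$, with the conclusion that this age and the single-monitor IIR age are both asymptotic to $3\mu/2$.

The original proof computes the IIR and FR ages separately, the latter over renewal cycles containing a random number of packets. It then bounds a conditional mean by an induction on negative binomial sums, optimizes a Chernoff exponent, and evaluates two limits by l'H\^opital's rule. Our route needs none of these steps, and it never uses the negative binomial PMF. We account for the age one packet at a time, which gives
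\[
\FR(n)=\frac n2+\frac{\E[\min(X,n)]}{\P[X\le n]}\le\frac n2+\frac{\mu}{\P[X\le n]}.
\]
The constant $3/2$ is now visible: it suffices to take $n$ slightly above $\mu$. The two lemmas we need adapt known arguments, notably that of Talak, Karaman and Modiano \cite{TKM}, and both are proved in full in the Appendix.

Section~\ref{sec:iir} states the age identity and applies it to IIR. Section~\ref{sec:fr} applies it to FR and proves the main theorem. Section~\ref{sec:eval} compares the results with those of \cite{YNSZ}, and Section~\ref{sec:disc} discusses the origins of the method.

\section{AoI with Incremental Redundancy}\label{sec:iir}
Both strategies fit the following description. Update $i$ is timestamped $T_{i-1}$, where $T_0=0$, and occupies a slot of length $Y_i$ ending at $T_i=T_{i-1}+Y_i$. If $X_i\le Y_i$, it is decoded at time $T_{i-1}+X_i$. Otherwise it is lost.

\begin{lemma}\label{lem:age}
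Let $(X_i,Y_i)$ be iid copies of a pair $(X,Y)$ of positive, possibly dependent, random variables with $\E[Y^2]<\infty$ and $\epsilon=\P[X>Y]<1$. Then, for any finite initial age, with probability one,
\begin{equation}\label{identity}
\Delta=\frac{\E[Y^2]}{2\E[Y]}+\frac{\E[\min(X,Y)]}{1-\epsilon}.
\end{equation}
\end{lemma}

\subsection{One Monitor}
For IIR we have $Y=X$ and $\epsilon=0$. By \eqref{identity} and \eqref{moments},
\begin{equation}\label{iir}
\IIR=\frac{\mu^2+\sigma^2}{2\mu}+\mu=\mu\Bigl(\frac32+\frac{\delta}{2k}\Bigr).
\end{equation}
The last term is printed as $\delta/k$ in \cite[Eq.~(7)]{YNSZ}. This slip does not affect the limit.

\subsection{Several Monitors}
Suppose $m$ monitors have independent channels with the same $\delta$, and the source continues until all of them have decoded. Then $Y$ is the maximum of $m$ independent copies of $X$, one of which belongs to the monitor under study. Again $\epsilon=0$, and $\E[Y^2]\le m\E[X^2]<\infty$, so
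\begin{equation}\label{iirm}
\IIR^{(m)}=\frac{\E[Y^2]}{2\E[Y]}+\mu.
\end{equation}

\section{AoI with Fixed Redundancy}\label{sec:fr}
For FR we have $Y=n$. To define $X_i$ for a lost update, extend the erasure pattern of its slot by independent draws. Write $\epsilon_n=\P[X>n]$, which is less than one because $n\ge k$. Lemma~\ref{lem:age} gives
\begin{equation}\label{fr}
\FR(n)=\frac n2+\frac{\E[\min(X,n)]}{1-\epsilon_n}.
\end{equation}
Since $\FR(n)\ge n/2$, the minimum $\FR^*=\min_{n\ge k}\FR(n)$ is attained.

\subsection{Bounds on the Optimized Age}
Using $\min(X,n)\le X$ in \eqref{fr}, we get
\begin{equation}\label{drop}
\FR(n)\le\frac n2+\frac{\mu}{1-\epsilon_n}.
\end{equation}
It remains to control $\epsilon_n$.

\begin{lemma}\label{lem:tail}
There are constants $C,s_0>0$, depending only on $\delta$, such that for all $k\ge1$ and $0<z\le s_0\sqrt k$,
\[
\P[X>\mu+\sigma z]\le\exp\Bigl(-\frac{z^2}{2}+\frac{Cz^3}{\sqrt k}\Bigr).
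\]
\end{lemma}

We take the packet length proposed in \cite{YNSZ}, rounded down to an integer. For $k\ge2$, let
\[
z_k=\sqrt{\ln\frac{2k}{\pi\delta}},\quad
\omega_k=z_k\sqrt{\frac{\delta}{k}},\quad
n_k=\lfloor\mu(1+\omega_k)\rfloor.
\]
Note that $n_k\ge k$ and $\mu\omega_k=\sigma z_k$.

\begin{theorem}\label{thm}
Fix $0<\delta<1$ and $\eta_0>0$, and set
\[
\beta_k=e^{\eta_0/(1-\delta)}\sqrt{\frac{\pi\delta}{2k}},\qquad
c=\sqrt{\frac{3}{2(1-\delta)}}.
\]
There is a $K_0=K_0(\delta,\eta_0)$ such that, for $k\ge K_0$, we have $\epsilon_{n_k}\le\beta_k<1$ and
\begin{equation}\label{upper}
\FR^*\le\FR(n_k)\le\mu\Bigl[\frac32+\frac{\omega_k}{2}+\frac{\beta_k}{1-\beta_k}\Bigr].
\end{equation}
For every $k\ge1$,
\begin{equation}\label{lower}
\FR^*\ge\frac{3\mu}{2}-\Bigl(1+\frac{3c}{2}\Bigr)\sigma.
\end{equation}
Hence $\FR^*/\mu$, $\FR(n_k)/\mu$ and $\IIR/\mu$ all tend to $3/2$ as $k\to\infty$.
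\end{theorem}

\begin{IEEEproof}
Because $X$ is an integer, $\epsilon_{n_k}=\P[X>\mu+\sigma z_k]$. Since $z_k$ grows like $\sqrt{\ln k}$, all large $k$ satisfy
\[
z_k\le s_0\sqrt k,\qquad \frac{Cz_k^3}{\sqrt k}\le\frac{\eta_0}{1-\delta},\qquad \beta_k<1.
\]
For such $k$, Lemma~\ref{lem:tail} and $e^{-z_k^2/2}=\sqrt{\pi\delta/(2k)}$ give $\epsilon_{n_k}\le\beta_k$. Then \eqref{drop} gives
\[
\FR(n_k)\le\frac{\mu(1+\omega_k)}{2}+\frac{\mu}{1-\beta_k},
\]
which is \eqref{upper}.

For \eqref{lower}, let $x=\mu-c\sigma$ and consider any $n\ge k$. If $n<x$, Chebyshev's inequality gives $1-\epsilon_n\le1/c^2$. As $\min(X,n)\ge k$, \eqref{fr} yields $\FR(n)\ge kc^2=3\mu/2$. If $n\ge x$, then $\min(X,n)\ge x-|X-\mu|$. As $\E|X-\mu|\le\sigma$, \eqref{fr} yields $\FR(n)\ge x/2+x-\sigma$, which is the right side of \eqref{lower}.

The limits follow from \eqref{iir}, \eqref{upper} and \eqref{lower}, since $\omega_k$, $\beta_k$ and $\sigma/\mu=\sqrt{\delta/k}$ tend to zero.
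\end{IEEEproof}

\section{Evaluation}\label{sec:eval}
The proof is complete, and we now check it against the statements of \cite{YNSZ}. The main bound there, Eq.~(31), is
\begin{equation}\label{old}
\FR^*\le\mu\Bigl[\frac32+\frac{\beta_k+\frac12\omega_k(1+\beta_k)}{1-\beta_k}\Bigr],\qquad k\ge K_0.
\end{equation}
Its right side exceeds that of \eqref{upper} by exactly $\mu\omega_k\beta_k/(1-\beta_k)$. So Theorem~\ref{thm} implies \eqref{old}. The lower bound needed for the FR limit is not derived in \cite{YNSZ}, and \eqref{lower} provides it.

The intermediate statements of \cite{YNSZ} also follow, although we did not need them. With $\tilde\mu_n=\E[X\mid X\le n]$ we have $\E[\min(X,n)]=(1-\epsilon_n)\tilde\mu_n+n\epsilon_n$, so \eqref{fr} becomes
\[
\FR(n)=\frac{n}{1-\epsilon_n}-\frac n2+\tilde\mu_n,
\]
which is their Eq.~(23). Since $\tilde\mu_{n+1}$ is a weighted average of $\tilde\mu_n\le n$ and $n+1$, the sequence $\tilde\mu_n$ increases to $\mu$. This gives their Lemma~1 and their Eq.~(25).

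Their Lemma~2 is the inequality $\epsilon_{n_k}\le\beta_k$. The last display of its published proof gives this inequality only with the growing factor $(2k/(\pi\delta))^{\eta_0/(1-\delta)}$ in place of $e^{\eta_0/(1-\delta)}$. The cubic remainder in our Lemma~\ref{lem:tail} gives the constant factor as stated.

Finally, \cite{YNSZ} observes numerically that FR wins when there are many monitors. For fixed $k$, $\delta$ and $n$, this follows from \eqref{iirm}. Indeed, $\IIR^{(m)}\ge\mu+\E[Y]/2$, and for every $y>0$,
\[
\E[Y]\ge y\bigl(1-\P[X\le y]^m\bigr)\to y\qquad(m\to\infty),
\]
because $X$ is unbounded. Thus $\IIR^{(m)}\to\infty$, whereas the FR age at each monitor does not depend on $m$.

\section{Discussion}\label{sec:disc}
The model, the large-$k$ comparison and the choice of $z_k$ are due to \cite{YNSZ}. Our contribution is the shorter route to that result, together with \eqref{lower} and the small corrections noted above. As in \cite{YNSZ}, we give no explicit $K_0$, and we do not claim that $n_k$ is the exact minimizer.

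For independent $X$ and $Y$, identity \eqref{identity} is the known mean age of a queue with preemption in service; see \cite{IMTT}, \cite[Lemma~2]{TKM} and \cite[Theorem~6]{SU}. Our proof of it follows the approach of \cite{TKM}, which tracks the age at generation instants. Similar bookkeeping is used for blocklength schedules in \cite{WJ}. We use the fact that this argument needs independence only between slots, so that it covers IIR and FR together. The ratio in \eqref{fr} is also the mean running time of an algorithm restarted every $n$ steps \cite{LSZ}. Lemma~\ref{lem:tail} is the elementary upper estimate in Cram\'er's theory of moderate deviations \cite[Ch.~VIII]{Petrov}.

Allowing dependence within a slot also handles the finite incremental redundancy strategy mentioned at the end of \cite{YNSZ}. There a single monitor may end the slot early by feedback, so $Y=\min(X,n)$. Lemma~\ref{lem:age} gives the age $\E[Y^2]/(2\E[Y])+\E[Y]/(1-\epsilon_n)$, which is at most $\FR(n)$ because $Y^2\le nY$. Related deadline policies for multicast are studied in \cite{LZC}.

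\appendix
We use the law of large numbers in Birkhoff's form \cite[Ch.~6]{Durrett}: if $f$ is an integrable function of a two-sided iid sequence, then the averages of $f$ over the first $l$ shifts of the sequence converge almost surely to $\E[f]$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:age}]
Extend $(X_i,Y_i)$ to all integers $i$, as if the system had always been running. This changes the age only until the first delivery after time $0$, so it does not affect \eqref{aoi}.

Let $B_i$ be the age at the start of slot $i$. It is the total length of the preceding slots, back to and including the last successful one:
\[
B_i=\sum_{r\ge1}Y_{i-r}\prod_{h=1}^{r-1}\mathbf 1\{X_{i-h}>Y_{i-h}\}.
\]
The factors in each term come from different slots, so $\E[B_i]=\E[Y]/(1-\epsilon)$. Also, $B_i$ is independent of $(X_i,Y_i)$.

At time $s\in[0,Y_i)$ into slot $i$, the age is $s+B_i\mathbf 1\{s<X_i\}$. The area under the age curve in this slot is therefore
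\[
A_i=\tfrac12Y_i^2+B_i\min(X_i,Y_i),
\]
and
\[
\E[A_1]=\tfrac12\E[Y^2]+\frac{\E[Y]\,\E[\min(X,Y)]}{1-\epsilon}<\infty.
\]
By Birkhoff's theorem, $(A_1+\dots+A_l)/l\to\E[A_1]$ and $T_l/l\to\E[Y]$ almost surely. Their ratio gives \eqref{identity} along the times $T_l$. The limit holds over all $T$ because the age is nonnegative and $T_{l+1}/T_l\to1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:tail}]
Write $X-\mu=(\sigma/\sqrt k)(W_1+\dots+W_k)$, where the $W_j$ are iid geometric variables standardized to mean $0$ and variance $1$. Their law depends only on $\delta$. Their moment generating function is finite, hence smooth, near $0$. Taylor's theorem therefore provides $C,s_0>0$ with
\[
\E[e^{sW_1}]\le1+\tfrac12s^2+Cs^3\le e^{s^2/2+Cs^3},\qquad 0\le s\le s_0.
\]
Take $s=z/\sqrt k$. The event $X>\mu+\sigma z$ is the event $s\sum_jW_j>z^2$, so Markov's inequality bounds its probability by
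\[
e^{-z^2}\bigl(\E[e^{sW_1}]\bigr)^k\le\exp\Bigl(-\frac{z^2}{2}+\frac{Cz^3}{\sqrt k}\Bigr).
\]
\end{IEEEproof}

\end{document}
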